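# HOW MANY MOMENTS OF THE LIKELIHOOD RATIO DOES THE AVERAGE-WEIGHT STOCHASTIC MESH NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic mesh estimates portfolio risk by reweighting $k$ inner paths for each of $k$ independently generated scenarios. We ask which moment of the likelihood ratio is needed for the mean squared error (MSE) to be of order $k^{-1}$, in the worst case over bounded payoffs. For the leave-one-out average weight of Feng, Liu, and Zhang, no moment suffices. If each scenario is kept in its own denominator, the critical moment is exactly $7/4$ for smooth risk functions. It is $5/3$ for the expected excess loss, under a margin condition at the threshold. Capping the row sums of the weights lowers $7/4$ to $3/2$, and no estimator based on $k$ independent paths improves on $3/2$ or $5/3$. For these two kinds of risk function we also obtain central limit theorems, which allow the likelihood ratio to have infinite variance.

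## 1 INTRODUCTION

The future loss of a derivative portfolio is a conditional expectation, so measuring its risk is a nested estimation problem. When every outer scenario receives its own inner paths, equally many for each, the best MSE is typically of order $k^{-2/3}$ for a budget of $k$ paths (Gordy and Juneja 2010). Multilevel and randomized allocations of conditional inner samples improve this rate (Giles and Haji-Ali 2019; Liang et al. 2026).

A second approach shares one set of inner paths among all scenarios through the likelihood ratio $w$ of the transition density to the marginal density. This is the stochastic mesh of Broadie and Glasserman (2004). Zhang et al. (2022) proved the rate $k^{-1}$ and a central limit theorem for the exact weight $w$. Feng and Song (2020) studied optimal pooling with self-normalized ratios. Feng, Liu, and Zhang (2022) replaced the marginal density by an average of transition densities over all the *other* scenarios and stated the rate $k^{-1}$. For smooth risk functions they assume fourth moments of the weights and a negative moment of the random denominator. For nonsmooth ones they assume regularity of the joint density of the loss and its rescaled error. None of these analyses covers weighted payoffs of infinite variance.

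The original average weight of Broadie and Glasserman (2004) leaves no scenario out. It is therefore bounded, like other mixture weights (Hesterberg 1995; Veach and Guibas 1995). The closest analysis of it that we know is by Kusuoka and Morimoto (2014) and Morimoto (2015). For Hörmander-type diffusions, with scenarios and inner samples taken from the same paths, they bound the mean squared pricing error by $\mathscr O(k^{-1+\delta})$ for every $\delta>0$. Like them, we treat separately the region where the denominator is unreliable.

In this paper, we determine how much integrability of $w$ the average weight needs. Call $p$ *critical* if it is the smallest exponent for which a bound on $\mathbb E w^p$ gives a worst-case MSE of order $k^{-1}$. Payoffs are bounded here, and for the hockey-stick function the loss satisfies a margin condition. The critical exponents are as follows.

| Estimator | Smooth risk functions | Hockey-stick function |
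|---|---|---|
| Exact weight | at least $4$ | at least $2$ |
| Leave-one-out average weight | no $p$ suffices | no $p$ suffices |
| Full average weight | $7/4$ | $5/3$ |
| Full average weight with capped rows | $3/2$ | $5/3$ |
| Any estimator from $k$ independent paths | at least $3/2$ | at least $5/3$ |

Exponents below 2 are useful because they are easy to verify. They follow from a bounded transition density and finitely many moments of the risk factors, whereas $\mathbb Ew^2$ is already infinite for Student-$t$ returns. We also show that the leave-one-out estimator of the squared tracking error has infinite MSE at every sample size, for long European options with the Black–Scholes parameters used by Feng, Liu, and Zhang (2022). As in their work, $k$ counts simulated paths, and forming the weights takes $k^2$ density evaluations.

Section 2 sets up the problem and Section 3 defines the estimators. Section 4 states the upper and lower bounds, Section 5 treats examples, and Section 6 concludes. The main proofs are in the Appendix.

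## 2 PROBLEM FORMULATION

Let $S_0,\dots,S_N$ be a Markov process of risk factors at times $0=t_0<\dots<t_N=T$, and let $t_\tau$ be the risk horizon. Write $X=(S_1,\dots,S_\tau)$ for the scenario and $Y=(S_{\tau+1},\dots,S_N)$ for the inner path, with marginal laws $\mu$ and $\nu$. Let $f_\tau(\cdot,\cdot)$ be the transition density from $t_\tau$ to $t_{\tau+1}$, and $f_{\tau+1}(\cdot)$ the density of $S_{\tau+1}$, with respect to some $\sigma$-finite measure. The joint law of $(X,Y)$ is $w\,d\mu\,d\nu$, where
$$w(x,y)=\frac{f_\tau(x_\tau,y_{\tau+1})}{f_{\tau+1}(y_{\tau+1})},\qquad \int w\,d\mu=\int w\,d\nu=1\quad\text{a.e.}$$
We write $\mathbb Ew^p=\iint w^p\,d\mu\,d\nu$. For a discounted cash-flow loss $h$ and a risk function $g$, the portfolio loss and its risk are
$$L(x)=\int h(x,y)w(x,y)\,\nu(dy),\qquad \alpha=\mathbb E\,g(L(X)).$$
Fix a constant $b\ge1$.

**Assumption 1** $\mathbb Ew^p\le b$, where $1<p\le2$.

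**Assumption 2** One of the following holds.

1. The function $g$ is *smooth*: it is differentiable, $|g'(0)|\le b$, and $g'$ is $b$-Lipschitz.
2. The function $g$ is the *hockey-stick* $(z-y_0)^+$ or the *indicator* $1_{\{z>y_0\}}$, and the margin condition $\mathbb P(|L(X)-y_0|\le t)\le bt$ holds for all $t>0$.

The margin condition holds for some $b$ whenever $L(X)$ has a bounded density near $y_0$. For the hockey-stick we set $g'(z)=1_{\{z>y_0\}}$. The $\mathscr L^r$ norm of a random variable is written $\|\cdot\|_r$.

## 3 STOCHASTIC MESH METHOD WITH FULL AVERAGE WEIGHT

Generate $X_1,\dots,X_k\sim\mu$ and $Y_1,\dots,Y_k\sim\nu$, all independent. The leave-one-out weight and the full average weight are
$$\bar w_{ij}=\frac{w(X_i,Y_j)}{\frac1{k-1}\sum_{l\ne i}w(X_l,Y_j)},\qquad \hat w_{ij}=\frac{w(X_i,Y_j)}{D(Y_j)},\qquad D(y)=\frac1k\sum_{l=1}^kw(X_l,y),$$
with $0/0=0$. The marginal density cancels from both. Define
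$$\hat L_i=\frac1k\sum_{j=1}^kh(X_i,Y_j)\hat w_{ij},\qquad \hat\alpha_k=\frac1k\sum_{i=1}^kg(\hat L_i).$$
Using $\bar w_{ij}$ instead gives $\bar L_i$ and the estimator $\bar\alpha_k$ of Feng, Liu, and Zhang (2022).

The normalized row sum $R_i=\frac1k\sum_j\hat w_{ij}$ is the mesh estimate of the constant 1. The *capped* estimator rescales a row only when this sum exceeds 2:
$$\check L_i=\frac{\hat L_i}{\max\{1,R_i/2\}},\qquad \check\alpha_k=\frac1k\sum_{i=1}^kg(\check L_i).$$
This is a partial self-normalization, in the spirit of truncated importance sampling (Ionides 2008).

To describe the leading error for smooth and hockey-stick $g$, put $L_i=L(X_i)$ and
$$\phi(x,y)=g'(L(x))h(x,y),\qquad \psi(y)=\int\phi\,w\,d\mu,\qquad \kappa(x)=\int\psi\,w\,d\nu,$$
$$\Lambda_k=\frac1k\sum_{i=1}^k\big[g(L_i)-\alpha-\kappa(X_i)\big]+\frac1k\sum_{j=1}^k\psi(Y_j).$$
Then $\Lambda_k$ has mean zero and variance $\sigma^2/k$, where
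$$\sigma^2=\operatorname{Var}\big[g(L(X))-\kappa(X)\big]+\operatorname{Var}\psi(Y).$$

## 4 ANALYSIS

Subsection 4.1 bounds the errors $e_i=\hat L_i-L_i$. Subsection 4.2 deduces the rates of the risk estimators, and Subsection 4.3 gives lower bounds. In Lemmas 2 and 3 and Theorem 1, $C$ denotes constants that depend only on $b$ and grow at most polynomially in $b$.

### 4.1 Analysis for $\hat L_i$

We measure errors with the Huber function
$$\Phi_t(z)=\begin{cases}z^2/t,&|z|\le t,\\ 2|z|-t,&|z|>t.\end{cases}$$
The first lemma bounds the fourth moment of an integrated error without any fourth moment of the summands. This is possible because the kernel is integrable in *both* variables.

**Lemma 1** Let $\pi,\lambda$ be probability measures, and let $a(u,v)$ satisfy $\int|a|\,d\pi\le1$ and $\int|a|\,d\lambda\le1$ a.e. For independent $U_1,\dots,U_k\sim\pi$, put
$$A(v)=\frac1k\sum_ia(U_i,v)-\int a(u,v)\,\pi(du).$$
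There is an absolute constant $C$ such that, for $0<t\le1$,
$$\Big\|\int\Phi_t(A)\,d\lambda\Big\|_4\le C\Big(\iint\Phi_{kt}(a)\,d\pi\,d\lambda+\frac1{kt}\Big).$$

Applying Lemma 1 to the scenarios and to the inner paths gives the next two results.

**Lemma 2** Suppose that $|h|\le1$ and Assumption 1 holds. Let $Z_t=\frac1k\sum_i\Phi_t(e_i)$. Then
$$\|Z_t\|_4\le C(kt)^{1-p}\qquad\text{for }1/k\le t\le1.$$

**Lemma 3** If in addition $g$ is smooth or the hockey-stick, then
$$\Big\|\frac1k\sum_ig'(L_i)e_i-\frac1k\sum_j\psi(Y_j)+\frac1k\sum_i\kappa(X_i)\Big\|_2\le Ck^{1-p}.$$

### 4.2 Analysis for $\hat\alpha_k$ and $\check\alpha_k$

**Theorem 1** Suppose that $|h|\le1$ and Assumptions 1 and 2 hold. The following bounds hold for every $k$.

1. If $g$ is smooth, then
$$\|\hat\alpha_k-\alpha-\Lambda_k\|_2\le Ck^{3-2p},\qquad \|\check\alpha_k-\alpha-\Lambda_k\|_2\le Ck^{1-p}.$$
2. If $g$ is the hockey-stick, both of these norms are at most $Ck^{-2(p-1)/(p+1)}$.
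3. If $g$ is the indicator, $\|\hat\alpha_k-\alpha\|_2$ and $\|\check\alpha_k-\alpha\|_2$ are at most $Ck^{-(p-1)/(p+1)}$.

Since $\sigma^2\le C$, the MSE is $\mathscr O(k^{-1})$ as soon as $p\ge p_*$, where
$$p_*=\begin{cases}7/4&\text{for }\hat\alpha_k\text{ and smooth }g,\\ 3/2&\text{for }\check\alpha_k\text{ and smooth }g,\\ 5/3&\text{for either estimator and the hockey-stick.}\end{cases}$$
The next theorem allows unbounded payoffs. It also recovers the rate $k^{-1}$ for the indicator under stronger conditions.

**Theorem 2** Suppose that $h$ has finite moments of all orders under $\mu\otimes\nu$ and that Assumption 2 holds.

1. Let $g$ be smooth or the hockey-stick, let $\tilde\alpha_k$ be $\hat\alpha_k$ or $\check\alpha_k$, and let Assumption 1 hold with $p>p_*$. Then $\sqrt k\,\|\tilde\alpha_k-\alpha-\Lambda_k\|_2\to0$. Consequently,
$$k\,\mathrm{MSE}(\tilde\alpha_k)\to\sigma^2,\qquad \sqrt k(\tilde\alpha_k-\alpha)\Rightarrow N(0,\sigma^2).$$
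2. Let $g$ be the indicator. Suppose that $\mathbb Ew^q<\infty$ for some $q>2$, and that $|h(x,y)|w(x,y)\le b$ whenever $|L(x)-y_0|\le1/b$. Then $\mathrm{MSE}(\hat\alpha_k)=\mathscr O(k^{-1})$.

Neither theorem assumes a negative moment of $D$ or a density for the estimation error. The term $\kappa$ is the first-order effect of estimating the marginal density.

### 4.3 Lower Bounds

For the exact weight, take $h\equiv1$ and $g(z)=z^2$ or $z^+$. The estimator is at least $k^{-1}g(w(X_1,Y_1)/k)$. Its MSE is therefore infinite if $\mathbb Ew^4=\infty$ or $\mathbb Ew^2=\infty$, respectively. The average weights fail as follows.

**Theorem 3**

1. There is a model with bounded $w$ and $h\equiv1$ in which $\mathbb E\bar\alpha_k=\infty$ for all $k\ge2$, both for $g(z)=z^2$ and for $g(z)=z^+$.
2. Let $g(z)=z^2$ and $1<p<2$. There is $c>0$ such that, for each large $k$, some model with $|h|\le1$ and $\mathbb Ew^p\le2$ has
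$$\mathbb E\hat\alpha_k-\alpha\ge ck^{3-2p}.$$
There is also one fixed model with $|h|\le1$ and $\mathbb Ew^p<\infty$ in which the bias is at least $ck^{3-2p}/\log^4k$ for all large $k$.

Thus $7/4$ is sharp for $\hat\alpha_k$, and below $3/2$ its bias can diverge. In the example, a fraction of order $k^{1-p}$ of the inner paths is poorly covered by the scenarios, and one scenario collects all their weight. Its estimated loss is of order $k^{2-p}$, which contributes $k^{3-2p}$ to $\hat\alpha_k$. Capping removes this effect. The remaining errors cannot be reduced by any power of $k$.

**Theorem 4** Let $1<p\le2$ and $\varepsilon>0$, and consider one of these cases:

1. $g$ is smooth and is not a polynomial on $[-1,1]$, $p<2$, and $a=p-1$;
2. $g(z)=z^+$ and $a=2(p-1)/(p+1)$;
3. $g(z)=1_{\{z>0\}}$ and $a=(p-1)/(p+1)$.

There is $c>0$ with the following property. For each large $k$ there is a family of models with $|h|\le1$, $\mathbb Ew^p\le4$ and, in cases 2 and 3, margin constant 4, such that every estimator based on $k$ independent paths of the process has worst-case root MSE at least $ck^{-(1+\varepsilon)a}$ over the family. This holds even if the estimator knows $h$ and the joint law of $(X,S_{\tau+1})$.

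So $3/2$ and $5/3$ are optimal. For the indicator, $\mathbb Ew^2\le4$ and the margin condition cannot guarantee a better power than $k^{-2/3}$ for the MSE. Theorem 4 does not cover polynomial $g$, or procedures that choose where to draw inner samples.

## 5 EXAMPLES

The examples in this section are analytical.

**Proposition 1** Suppose that, in some coordinates on $\mathbb R^d$, the Lebesgue transition density $f_\tau$ is bounded and $\mathbb E|S_{\tau+1}|^\gamma<\infty$. Then $\mathbb Ew^p<\infty$ for $1<p<2-d/(d+\gamma)$. In particular, one can take $p>7/4$ if $\gamma>3d$, $p>5/3$ if $\gamma>2d$, and $p>3/2$ if $\gamma>d$.

*Proof.* We have $\mathbb Ew^p\le(\sup f_\tau)^{p-1}\int f_{\tau+1}^{2-p}$. By Hölder's inequality,
$$\int f_{\tau+1}^{2-p}\le\big(\mathbb E(1+|S_{\tau+1}|)^\gamma\big)^{2-p}\Big(\int(1+|y|)^{-\gamma(2-p)/(p-1)}dy\Big)^{p-1}.$$
The last integral is finite in the stated range. ∎

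**Heavy-tailed returns.** Let the log price at $t_\tau$ and its next increment be independent, with a Student-$t$ density $f$. Since $f*f\le Cf$, integration over $|y-x|\le1$ shows that $\mathbb Ew^2=\infty$, whatever the degrees of freedom. Nevertheless, for bounded payoffs and under Assumption 2, Theorem 2(1) applies to $\hat\alpha_k$ with more than three degrees of freedom. More than two suffice for the hockey-stick, and more than one for $\check\alpha_k$ with smooth $g$.

**The Black–Scholes model.** In log prices, Proposition 1 applies with every $\gamma$ to any nondegenerate Black–Scholes model. Under Assumption 2, Theorem 2(1) therefore covers payoffs of polynomial growth for any fixed dimension, horizon and monitoring grid.

For one asset, let $s=t_\tau/(t_{\tau+1}-t_\tau)$. After centering and scaling, the log price at $t_\tau$ is $W\sim N(0,s)$ and its next increment is $N(0,1)$. Note that
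$$\mathbb E\,e^{-q(y-W)^2/2}=(1+qs)^{-1/2}\exp\Big(-\frac{qy^2}{2(1+qs)}\Big).\tag{1}$$
It follows that, for $q>1$, $\mathbb Ew^q<\infty$ if and only if $q(q-2)s<1$. Fourth moments of the exact weight thus fail for $s\ge1/8$. The leave-one-out weight fails earlier.

**Proposition 2** In the one-asset Black–Scholes model, take a nonempty portfolio of long European calls and puts, and let $g(z)=z^2$. If $16s^2+12s>1$, then $\mathrm{MSE}(\bar\alpha_k)=\infty$ for every $k\ge2$.

The experiment of Feng, Liu, and Zhang (2022) has $t_\tau=1/12$ and $T=1$, so $s\ge1/11$ and $16s^2+12s\ge148/121$. This does not contradict their theorem, because its hypothesis $\mathbb E[h^4\bar w_{ij}^4]<\infty$ fails. The divergence comes from the far tail, so a finite number of replications need not reveal it.

Now take one inner step, a portfolio of long calls or of long puts, and $y_0$ interior to the range of $L$. The derivative of $L$ does not vanish, so the margin condition holds and the scenarios near the threshold form a compact set. On that set $|h|w$ is bounded, since $w$ has Gaussian decay in $y$. Theorem 2 then gives $\mathrm{MSE}(\hat\alpha_k)=\mathscr O(k^{-1})$ for all three risk functions and every $s>0$.

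## 6 CONCLUSIONS

Whether a scenario appears in its own denominator decides how much integrability the average weight needs. When it is left out, even a bounded likelihood ratio is insufficient. When it is kept, the critical moments for bounded payoffs are $7/4$ for smooth risk functions and, under a margin condition, $5/3$ for the expected excess loss. Capping attains the optimal exponent $3/2$ in the smooth case. We have not addressed the dependence of $\mathbb Ew^p$ on the dimension, or the quadratic cost of forming the weights.

## A APPENDICES

### A.1 Preliminaries

The function $\Phi_t$ is even, convex and 2-Lipschitz, and $\Phi_t(z)\ge|z|$ for $|z|\ge t$. For $1\le p\le2$ and $c\ge1$, direct inspection gives
$$\Phi_t(z)\le2|z|^pt^{1-p},\qquad \Phi_t(cz)\le c^2\Phi_t(z),\qquad k\Phi_t(z/k)=\Phi_{kt}(z),\tag{2}$$
$$\Phi_t'(z)^2\le4\Phi_t(z)/t,\qquad |z|\Phi_t'(z)^2\le4\Phi_t(z).\tag{3}$$
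In particular, $\Phi_t(z+u)\le2\Phi_t(z)+2\Phi_t(u)$. Integrating $|\Phi_t'(z+u)-\Phi_t'(z)|\le2\Phi_t'(|u|)$ gives
$$\Phi_t(z+u)\le\Phi_t(z)+\Phi_t'(z)u+2\Phi_t(u).\tag{4}$$

If $\xi_1,\dots,\xi_k$ are i.i.d. with values in $[0,c]$, then
$$\Big\|\frac1k\sum_i\xi_i\Big\|_4\le\mathbb E\xi_1+\frac{3c}k.\tag{5}$$
Indeed, their sum $\Sigma$ satisfies $\mathbb E\Sigma^{r+1}\le\mathbb E\Sigma\cdot\mathbb E(c+\Sigma)^r$, so $\|\Sigma\|_{r+1}\le c+\|\Sigma\|_r$.

We write $\nu_k$ for the empirical law of the $Y_j$, and $\nu(F)=\int F\,d\nu$. We also write $h_i=h(X_i,\cdot)$, and similarly $w_i$ and $\phi_i$.

### A.2 Proof of Lemma 1

The mean is bounded in the manner of von Bahr and Esseen (1965), and the higher moments by a self-bounding argument. Splitting $a$ into positive and negative parts, we may assume $a\ge0$. Put $Z=\int\Phi_t(A)\,d\lambda$, so that $0\le Z\le4$.

For fixed $v$, add the centered summands of $A(v)$ one at a time and apply (4). The linear terms have mean zero. Jensen's inequality and (2) give $\mathbb E\Phi_t(\zeta-\mathbb E\zeta)\le4\mathbb E\Phi_t(\zeta)$ for integrable $\zeta$. Hence
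$$\mathbb EZ\le8\iint\Phi_{kt}(a)\,d\pi\,d\lambda.$$

Let $Z^{(i)}$ be obtained by replacing $U_i$ with an independent copy $U_i'$. By convexity,
$$Z-Z^{(i)}\le\frac1k\int\Phi_t'(A(v))\big[a(U_i,v)-a(U_i',v)\big]\lambda(dv).$$
Since $\int a\,d\lambda\le1$, the Cauchy–Schwarz inequality yields
$$(Z-Z^{(i)})_+^2\le\frac2{k^2}\int\Phi_t'(A(v))^2\big[a(U_i,v)+a(U_i',v)\big]\lambda(dv).$$
Let $\mathbb E'$ average over the copies. Using $\int a\,d\pi\le1$ and (3), we obtain
$$\sum_i\mathbb E'(Z-Z^{(i)})_+^2\le\frac2k\int\Phi_t'(A)^2(2+|A|)\,d\lambda\le\frac{24Z}{kt}.$$

The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})_+^2$ for a square-integrable function $F$ of independent variables (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). Apply it to $F=Z^r$, for which $(F-F^{(i)})_+\le rZ^{r-1}(Z-Z^{(i)})_+$. This gives
$$\mathbb EZ^{2r}\le(\mathbb EZ^r)^2+\frac{24r^2}{kt}\mathbb EZ^{2r-1}.$$
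Therefore $\|Z\|_{2r}\le\|Z\|_r+24r^2/(kt)$. Taking $r=1$ and $r=2$ completes the proof. ∎

### A.3 Proof of Lemma 2

Let $\Delta_t=\nu(\Phi_t(D-1))$. Lemma 1 with $a=w$, together with (2) and $kt\ge1$, gives
$$\|\Delta_t\|_4\le C(kt)^{1-p}.\tag{6}$$
The set $B=\{y:D(y)<1/2\}$ satisfies $\nu(B)\le4\Delta_1$. Applying (5) conditionally on the scenarios, we get
$$\|\nu(B)\|_4+\|\nu_k(B)\|_4\le Ck^{1-p}.\tag{7}$$
Decompose $e_i=e_i^{(1)}+e_i^{(2)}+e_i^{(3)}$, where
$$\begin{aligned}e_i^{(1)}&=(\nu_k-\nu)(h_iw_i1_{B^c}/D),\\ e_i^{(2)}&=\nu\big(h_iw_i1_{B^c}(1/D-1)\big),\\ e_i^{(3)}&=\nu_k(h_iw_i1_B/D)-\nu(h_iw_i1_B).\end{aligned}$$
It suffices to bound the average of $\Phi_t$ over each part.

For the first part, condition on the scenarios. Apply Lemma 1 with $\pi=\nu$, with $\lambda$ uniform on $\{1,\dots,k\}$, and with $a(\cdot,i)=h_iw_i1_{B^c}/(2D)$. Its hypotheses hold because $|a(\cdot,i)|\le w_i$ and $\frac1k\sum_i|a(\cdot,i)|\le1/2$. The conditional $\mathscr L^4$ norm of $\frac1k\sum_i\Phi_t(e_i^{(1)})$ is thus at most
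$$C\Big(\frac1k\sum_i\nu(\Phi_{kt}(w_i))+\frac1{kt}\Big).$$
The variables $\nu(\Phi_{kt}(w_i))$ are i.i.d., lie in $[0,2]$, and have mean at most $2b(kt)^{1-p}$. Now (5) gives the required bound.

For the second part, Jensen's inequality under the probability measure $w_i\,d\nu$ gives
$$\frac1k\sum_i\Phi_t(e_i^{(2)})\le\int_{B^c}D\,\Phi_t\Big(\frac{D-1}D\Big)d\nu\le2\Delta_t.$$
The last step uses convexity where $D\ge1$, and (2) where $1/2\le D<1$. Apply (6).

For the third part, $\frac1k\sum_i|e_i^{(3)}|\le\nu_k(B)+\nu(B)$. Apply $\Phi_t(z)\le2|z|$ and (7). ∎

### A.4 Proof of Lemma 3

We have $|\phi|\le2b$, so by scaling we may assume $|\phi|\le1$. Put $\hat\psi=\frac1k\sum_i\phi_iw_i/D$ and $\eta=\hat\psi-\psi$, so that $|\eta|\le2$. Then
$$\frac1k\sum_ig'(L_i)e_i=\nu_k(\hat\psi)-\nu(D\hat\psi),\qquad \frac1k\sum_i\kappa(X_i)=\nu(D\psi).$$
The quantity to be bounded is therefore
$$(\nu_k-\nu)(\eta)+\nu((1-D)\eta).\tag{8}$$
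The function $V=D\eta=\frac1k\sum_iw_i(\phi_i-\psi)$ is a centered average. Lemma 1 with $a=w(\phi-\psi)/2$ gives $\|\nu(\Phi_1(V))\|_4\le Ck^{1-p}$. Moreover,
$$\eta^2+|1-D||\eta|\le C\big[\Phi_1(D-1)+\Phi_1(V)\big].$$
Where $|D-1|\ge1/2$, this follows from $|\eta|\le2$. Elsewhere it follows from $|V|\le3$ and $|\eta|\le2|V|$.

With (6), this bounds the norm of the second term of (8) by $Ck^{1-p}$. The first term has second moment at most $\mathbb E\nu(\eta^2)/k\le Ck^{-p}\le Ck^{2-2p}$. ∎

### A.5 Proof of Theorem 1

Let $r_i=g(\hat L_i)-g(L_i)-g'(L_i)e_i$. By Lemma 3, the claims for $\hat\alpha_k$ in parts 1 and 2 reduce to bounds on $\frac1k\sum_i|r_i|$.

*Smooth $g$.* We have $|r_i|\le be_i^2/2$ and $z^2\le\Phi_1(z)+\Phi_1(z)^2$. Hence
$$\frac1k\sum_i|r_i|\le\frac b2\,(Z_1+kZ_1^2).$$
By Lemma 2, the $\mathscr L^2$ norm of the right side is at most $C(k^{1-p}+k^{3-2p})\le Ck^{3-2p}$.

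*Hockey-stick and indicator.* Take $t=k^{-(p-1)/(p+1)}$, so that $(kt)^{1-p}=t^2$, and put $d_i=|L_i-y_0|$. For the hockey-stick,
$$|r_i|\le|e_i|1_{\{d_i\le|e_i|\}}\le t1_{\{d_i\le t\}}+\Phi_t(e_i).$$
For the indicator,
$$|g(\hat L_i)-g(L_i)|\le1_{\{d_i\le t\}}+\Phi_t(e_i)/t.$$
By (5), the margin condition and Lemma 2, the averages over $i$ have norms at most $Ct^2$ and $Ct$, respectively. For the indicator we also use $\|\frac1k\sum_ig(L_i)-\alpha\|_2\le k^{-1/2}\le t$.

*The capped estimator.* Since $|\hat L_i|\le R_i$, we have $|\check L_i|\le2$ and
$$c_i:=|\check L_i-\hat L_i|\le(R_i-2)^+.$$
Both $c_i$ and $1_{\{c_i>0\}}$ are at most $\Phi_1(R_i-1)$. By Lemma 2 with $h\equiv1$, their averages have norms at most $Ck^{1-p}\le Ct^2$. This proves parts 2 and 3 for $\check\alpha_k$.

For smooth $g$, the bound $|\check L_i-L_i|\le3$ implies
$$(\check L_i-L_i)^2\le3\Phi_1(\check L_i-L_i)\le3\Phi_1(e_i)+6c_i.$$
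Thus $|g(\check L_i)-g(L_i)-g'(L_i)e_i|\le C(\Phi_1(e_i)+c_i)$, whose average has norm at most $Ck^{1-p}$. ∎

### A.6 Proof of Theorem 2

Constants may now depend on the model. Call a quantity *negligible* if it is $\mathscr O(k^{-r})$ for every $r$. Let $K=k^\varepsilon$ for a small $\varepsilon>0$. Clip $h$ to $[-K,K]$, and mark the resulting objects with a superscript $K$.

By Hölder's inequality, $h$ has all moments under the joint law. Hence every finite-order norm of $h-h^K$ under that law is negligible. So are the corresponding norms of $L-L^K$, and the probability of
$$\mathscr E=\Big\{\max_{i,j}|h(X_i,Y_j)|>K\Big\}.$$

*Part 1.* The estimators $\tilde\alpha_k$ and $\tilde\alpha_k^K$ agree outside $\mathscr E$. Both are bounded in absolute value by $C(1+k\max_{i,j}|h(X_i,Y_j)|)^2$, whose fourth moment grows polynomially in $k$. So $\|\tilde\alpha_k-\tilde\alpha_k^K\|_2$ is negligible, as is $\alpha-\alpha^K$.

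In the hockey-stick case, for large $k$ and all $t\ge1/k$,
$$\mathbb P(|L^K-y_0|\le t)\le2bt+\mathbb P(|L-L^K|>1/k)\le3bt.$$
The proof of Theorem 1 uses the margin condition only in this range. Apply that theorem to $h^K/K$, with risk function $g(Kz)/K^2$ or $(z-y_0/K)^+$. Its constants are polynomial in $b$, so
$$\|\tilde\alpha_k^K-\alpha^K-\Lambda_k^K\|_2\le CK^ck^{-a},$$
where $c$ is an absolute constant and $a>1/2$ because $p>p_*$. For small $\varepsilon$ this is $o(k^{-1/2})$.

Finally, $\psi$ and $\kappa$ are successive conditional expectations of $\phi$ under the joint law. With norms on the right taken under that law,
$$\sqrt k\,\|\Lambda_k-\Lambda_k^K\|_2\le\|g(L)-g(L^K)\|_2+2\|\phi-\phi^K\|_2\to0.$$
For the hockey-stick, this convergence uses $\mathbb P(L=y_0)=0$. The limit law follows from the classical central limit theorem for $\Lambda_k$.

*Part 2.* Take $\varepsilon\le\min\{1/4,(q-2)/6\}$ and use the earlier bounds with $p=2$. We must show that the fraction of misclassified scenarios, those with $g(\hat L_i)\ne g(L_i)$, has $\mathscr L^2$ norm $\mathscr O(k^{-1/2})$. We may work outside $\mathscr E$. Let $I=\{i:d_i\le1/b\}$.

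Except on an event of negligible probability, every misclassified $i\notin I$ has $|e_i^K|\ge1/(2b)$. Lemma 2 for $h^K/K$ bounds the norm of their fraction by $CK^2/k\le Ck^{-1/2}$.

For $i\in I$, write $e_i=\zeta_i+\rho_i$, where
$$\zeta_i=e_i^{(1)}-\nu(h_iw_i(D-1)),$$
$$\rho_i=\nu\Big(h_iw_i\Big[1_{B^c}\frac{(D-1)^2}D+1_B(D-2)\Big]\Big)+\nu_k(h_iw_i1_B/D).$$
Since $|h_i|w_i\le b$, we have $\frac1k\sum_{i\in I}|\rho_i|\le8b\Delta_1+K\nu_k(B)$. The Marcinkiewicz–Zygmund inequality gives
$$\mathbb E\nu_k(B)\le2^q\,\mathbb E\nu(|D-1|^q)\le Ck^{-q/2}.$$
Interpolating with (7) yields $\|\nu_k(B)\|_2\le Ck^{-1-(q-2)/6}$. Thus $\|8b\Delta_1+K\nu_k(B)\|_2=\mathscr O(1/k)$.

Given all scenarios, $e_i^{(1)}$ is an average of bounded, independent, centered terms. Also,
$$\nu(h_iw_i(D-1))=\frac1k\sum_l\nu(h_iw_i(w_l-1)).$$
These summands are bounded by $2b$. Given $X_i$ and $X_{i'}$, all but at most two of them are independent and centered. Hence $\mathbb E[\zeta_i^4\mid X_i,X_{i'}]\le Ck^{-2}$ on $\{i\in I\}$.

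Put $u=k^{-1/2}$. A misclassified $i\in I$ has $d_i\le|\zeta_i|+|\rho_i|$, so the indicator of misclassification is at most
$$1_{\{d_i\le2u\}}+|\rho_i|/u+4\zeta_i^2d_i^{-2}1_{\{d_i>2u\}}.$$
Sum over $I$ and divide by $k$. The first two terms have norm $\mathscr O(u)$. The margin condition gives $\mathbb E[d_i^{-2}1_{\{d_i>2u\}}]\le b/u$. Expanding the square of the third term and using the conditional Cauchy–Schwarz inequality bounds its second moment by
$$C(k^{-2}u^{-2}+k^{-3}u^{-4})=\mathscr O(1/k).\qquad∎$$

### A.7 Proof of Theorem 3

*Part 1.* Let $X$ be uniform on $(0,1)$, and let $Y\in\{0,1\}$ with $\mathbb P(Y=1\mid X=x)=e^{-1/x}$. Then $w$ is bounded. For $0<u<1$, consider the event that $Y_1=1$, $X_1>1/2$ and $X_2,\dots,X_k<u$. It has probability $cu^{k-1}$, and on it $\bar w_{11}\ge e^{1/u-2}$. Letting $u\downarrow0$ shows that $\mathbb E\bar w_{11}=\infty$. The claim follows from $\bar\alpha_k\ge k^{-1}g(\bar w_{11}/k)$.

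*Part 2.* Let $X$ be uniform on $[0,1)$ and let $Y=(\ell,v)$. The level $\ell\ge0$ is independent of $X$, with probabilities $\delta_\ell$ and $\delta_0=1/2$.

- At level 0, set $v=0$ and $h=-1$.
- At level $\ell\ge1$, set $h=1$ and $M=2^\ell$. Let $v=\lfloor MX\rfloor$ if this is nonzero. Otherwise draw $v$ uniformly from $\{1,\dots,M-1\}$.

Then $L\equiv0$ and $\alpha=0$. At level 0 we have $w=1$. At level $\ell\ge1$, the label $v$ is uniform on $\{1,\dots,M-1\}$, and
$$w=(M-1)1_{\{\lfloor Mx\rfloor=v\}}+1_{\{\lfloor Mx\rfloor=0\}}.$$
Thus $\mathbb Ew^p\le\sum_\ell\delta_\ell2^{\ell(p-1)}$.

Choose $\ell$ with $2k\le M<4k$. With probability $(k/M)(1-1/M)^{k-1}\ge1/8$, exactly one scenario $X_i$ lies in $[0,1/M)$. At least half of the labels are then matched by no scenario. Every inner path at level $\ell$ with such a label has $\hat w_{ij}=k$. Level 0 contributes $-1/2$ to the conditional mean of $\hat L_i$, and all other contributions are nonnegative. So this conditional mean is at least $(k\delta_\ell-1)/2$, and Jensen's inequality gives
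$$\mathbb E\hat\alpha_k\ge\frac{(k\delta_\ell-1)_+^2}{32k}.$$
For the first claim, take $\delta_\ell=M^{1-p}/2$ and put the remaining mass at level 1. For the second, take $\delta_\ell$ proportional to $2^{-\ell(p-1)}\ell^{-2}$ for all $\ell\ge1$. ∎

### A.8 Proof of Theorem 4

We use two priors with matching moments, following Lepski, Nemirovski, and Spokoiny (1999).

*The models.* Put $n=k^{1+\varepsilon}$. In case 1, let $\theta=1$ and $\delta=n^{1-p}$. In cases 2 and 3, let $\theta=\delta=n^{-(p-1)/(p+1)}$. In all cases,
$$\delta\theta(n\theta)^{p-1}=1,\qquad \delta\theta\to0,\qquad M:=\lceil n\delta\theta\rceil\to\infty.$$

The scenario is $X=(J,U)$, where $U$ is uniform on $[-1,1]$ and independent of $J$. The label $J$ is 0 with probability $1-\delta$, and is otherwise uniform on $\{1,\dots,M\}$. The next state $J'$ equals $J$ with probability $\theta$, and is otherwise 0. The final state is a sign $\xi\in\{-1,1\}$ with conditional mean $u_{J'}$. Here $u_0=0$, and $u_1,\dots,u_M\in[-1,1]$ are the only unknowns.

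For large $k$, we have $w\le2$ when $J'=0$, and $w\le M/\delta\le2n\theta$ otherwise. Therefore
$$\mathbb Ew^p\le2+\delta\theta(2n\theta)^{p-1}\le4.$$

In case 1 take $h=\xi$, so that $L=u_J$, and put $\Gamma=g$.

In cases 2 and 3 take $h=-1$ if $J=0$, and $h=\theta U/4+\xi/2$ otherwise. For $J\ge1$ we then have $L=\theta(U+2u_J)/4$, so $\mathbb P(|L|\le t)\le4t$. Put $\Gamma(u)=\mathbb Eg(U+2u)$. This function is continuous and vanishes on $[-1,-1/2]$ but not identically, so it is not a polynomial.

In all cases,
$$\alpha=\text{constant}+\frac\varrho M\sum_{v=1}^M\Gamma(u_v),$$
where $\varrho=\delta$, $\delta^2/4$ and $\delta$, respectively. In particular, $\varrho\ge n^{-a}/4$.

*The priors.* Fix an integer $r>1/\varepsilon$. By the Hahn–Banach and Riesz theorems, some finite signed measure on $[-1,1]$ annihilates all polynomials of degree at most $r$ but not $\Gamma$. Its normalized positive and negative parts $\pi_1,\pi_0$ have the same first $r$ moments, and $\omega=|\pi_1(\Gamma)-\pi_0(\Gamma)|>0$. Draw the $u_v$ i.i.d. from $\pi_0$, or i.i.d. from $\pi_1$.

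The probability that some nonzero value of $J'$ occurs in more than $r$ of the $k$ paths is at most
$$M(k\delta\theta/M)^{r+1}\le k^{1-r\varepsilon}\to0.$$
Otherwise, given the labels, each sign pattern at label $v$ has a probability that is a polynomial of degree at most $r$ in $u_v$. The signs then have the same conditional law under both priors. The total variation distance between the two laws of the data thus tends to zero.

By the law of large numbers, $\alpha$ lies within $\varrho\omega/8$ of its prior mean with probability tending to one. The two prior means are $\varrho\omega$ apart. Consider the test that chooses the mean nearer to a given estimator. Its two error probabilities sum to at least $1-o(1)$. Hence, under one of the priors, the estimator errs by at least $\varrho\omega/4$ with probability at least $1/2-o(1)$. This gives the stated bound. ∎

### A.9 Proof of Proposition 2

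Use the standardized log prices of Section 5. As $S_N\to\infty$, $|h|$ tends to infinity if the portfolio contains a call, and to the positive initial portfolio value otherwise. Hence the conditional mean of $h^4$, given the log price $y$ at $t_{\tau+1}$, is bounded away from zero for $y\ge y_1$, for some $y_1\ge1$.

With positive probability, the log prices of scenarios $2,\dots,k$ all lie in $[-1,1]$. Their average transition density at $y\ge1$ is then at most $e^{-(y-1)^2/2}$. By (1) with $q=4$,
$$\mathbb E[h(Y_1)^4\bar w_{11}^4]\ge c_k\int_{y_1}^\infty\exp\Big(2(y-1)^2-\frac{2y^2}{1+4s}-\frac{y^2}{2(1+s)}\Big)dy$$
for some $c_k>0$. The coefficient of $y^2$ is positive exactly when $16s^2+12s>1$, and the integral then diverges.

For i.i.d. variables $\zeta_j$ with sum $\Sigma$, we have $\|\zeta_1\|_4\le2\|\Sigma\|_4$. Indeed, if $\|\Sigma\|_4<\infty$, then $\|\zeta_1\|_4<\infty$ by independence. Jensen's inequality then bounds both $\|\zeta_1+(k-1)\mathbb E\zeta_1\|_4$ and $k|\mathbb E\zeta_1|$ by $\|\Sigma\|_4$.

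Apply this to $\zeta_j=h(Y_j)\bar w_{1j}$, conditionally on the scenarios. It follows that $\mathbb E\bar L_1^4=\infty$. Since $\bar\alpha_k\ge\bar L_1^2/k$ and $\alpha$ is finite, the MSE is infinite. ∎
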